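\documentclass{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sphere}{\mathbb S}
\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}\def\bu{\bm{u}}\def\bv{\bm{v}}
\def\be{\bm{e}}\def\bff{\bm{f}}\def\bq{\bm{q}}\def\bn{\bm{n}}
\def\bP{\bm{P}}\def\bQ{\bm{Q}}\def\bS{\bm{S}}\def\bI{\bm{I}}\def\bR{\bm{R}}
\def\bA{\bm{A}}\def\bB{\bm{B}}\def\bE{\bm{E}}\def\bZ{\bm{Z}}\def\bD{\bm{\Delta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{Recovery of the Most Significant Subspace by the Fast Median Subspace Algorithm in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work analyzes the Fast Median Subspace (FMS) algorithm of Lerman and Maunu on data drawn from $K$ subspaces of dimension $d$, together with an arbitrary fraction of uniform outliers. They proved that FMS nearly recovers the most significant subspace when $K=1$, or when $K=2$ and $d=1$, and conjectured the same for all $K$ and $d$. Let $\alpha_1$ be the weight of this subspace and $\beta$ the total weight of the other subspaces. We prove recovery under the optimal condition $\alpha_1>\beta$ for two subspaces of any dimension and, with the default power $p=1$, for any number of lines. In general the conjecture is false. For $p=1$ and small regularization, the ratio $\alpha_1/\beta$ that guarantees recovery has order $d^{1/4}$, up to a logarithmic factor. For $p<1$ no ratio suffices. Finally, if the regularization is decreased geometrically, then $\alpha_1\ge10\beta$ gives exact recovery at a global linear rate for all $K$, $d$ and $0<p\le1$, from $O(Dd^3/\alpha_1^2)$ points in $\reals^D$. Earlier general guarantees for FMS require a ratio of order $\sqrt d$.
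\end{abstract}
\end{frontmatter}

\section{Introduction}

Robust subspace recovery (RSR) is the problem of finding a low-dimensional subspace that contains part of a data set when the remaining points are outliers~\cite{overview}. The Fast Median Subspace (FMS) algorithm~\cite{LM} starts from principal component analysis (PCA) and then repeats PCA with weights that decrease with the distance to the current subspace. Each step costs about as much as one PCA. The energy that it decreases is non-convex, so the iterates may end at the wrong subspace.

This danger is greatest when the outliers lie on subspaces of their own, since these can create local minima. The most significant subspace model describes this situation. Points are drawn from $d$-dimensional subspaces $L_1^*,\dots,L_K^*$ of $\reals^D$ with probabilities $\alpha_1,\dots,\alpha_K$, and from the whole sphere with probability $\alpha_0$. One assumes that $\alpha_1$ exceeds $\beta=\alpha_2+\dots+\alpha_K$, while $\alpha_0$ may be arbitrarily close to $1$. We ask how large $\alpha_1/\beta$ must be for FMS to find $L_1^*$, whatever the positions of the subspaces.

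\subsection{Previous Works}

The model is due to Lerman and Zhang~\cite{LZ}. They showed that for $0<p\le1$ and $\alpha_1>\beta$, the subspace $L_1^*$ minimizes the sum of $p$th powers of distances with overwhelming probability. They gave no algorithm for finding this minimizer. Lerman and Maunu proved that FMS approaches $L_1^*$ when $K=1$ \cite[Theorem 2]{LM}, and when $K=2$, $d=1$ and $0<p\le1$ \cite[Theorem 4]{LM}. They conjectured that this extends to all $K$ and $d$ \cite[\S3.2.1]{LM}.

Two later works give deterministic conditions for $p=1$. In this model, both need a ratio $\alpha_1/\beta$ of order at least $\sqrt d$ in the worst case, already for $K=2$. Maunu, Zhang and Lerman~\cite{MZL} study geodesic gradient descent. They compare an inlier eigenvalue, here $\alpha_1/d$, with the largest outlier gradient in a ball around $L_1^*$. This gradient has order $\alpha_2/\sqrt d$ when the ball contains $L_2^*$. The work closest to ours is that of Lerman, Li, Maunu and Zhang~\cite{LLMZ}, who prove global linear convergence of FMS with a data-driven decreasing regularization. Their Assumption 2 requires an inlier statistic to exceed $3\sqrt d$ times an outlier statistic. Per data point, these statistics have orders $\alpha_1/\sqrt d$ and $\alpha_2/\sqrt d$ here.

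Other methods have different limitations. Tyler's M-estimator succeeds if the inlier fraction is at least $d/D$ and $L_1^*$ has the most points per dimension~\cite{TME}. The first condition restricts $\alpha_0$. The second can fail as soon as $\alpha_2>\alpha_1/d$, by taking $\dim(L_1^*+L_2^*)=d+1$. Dual principal component pursuit has been analyzed for unions of hyperplanes~\cite{TV,Ding}. RANSAC~\cite{FB} and list-decoding methods~\cite{BK,RY} tolerate much more general outliers, but use about $\alpha_1^{-d}$ trials or large semidefinite programs.

Decreasing the regularization is a standard idea in iteratively reweighted least squares~\cite{DDFG,MGJK,PKV}, and it was brought to FMS in~\cite{LLMZ}. Our schedule is closest to the one used for regression by Mukhoty et al.~\cite{MGJK}. We claim novelty only for its analysis.

\subsection{This Work}

We prove the following results. The positive ones hold for every $\alpha_0<1$ and every position of the subspaces.
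\begin{enumerate}
\item FMS nearly recovers $L_1^*$ under the optimal condition $\alpha_1>\beta$ in two cases:
\begin{itemize}
\item $K=2$, for every $d$ and every $0<p\le1$;
\item $d=1$ and $p=1$, for every $K$.
\end{itemize}
\item For $p=1$ and all $K$ and $d$, a ratio $\alpha_1/\beta$ of order $d^{1/4}$ suffices, up to a logarithmic factor.
\item The exponent $1/4$ is optimal, and for $p<1$ and $K=3$ no ratio suffices. In particular, the conjecture is false in general.
\item With decreasing regularization, the ratio $10$ suffices for all $K$, $d$ and $0<p\le1$. Recovery is then exact, the rate is globally linear, and the sample size is explicit.
\end{enumerate}

\subsection{Structure of The Paper}

We recall the algorithm in \S\ref{sec:alg} and state the theorems in \S\ref{sec:theory}. The proofs are given in \S\ref{sec:proofs}, and \S\ref{sec:concl} lists what remains open.

\section{The FMS Algorithm}\label{sec:alg}

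This section fixes notation (\S\ref{sec:not}) and recalls the energy (\S\ref{sec:energy}) and the iteration (\S\ref{sec:iter}).

\subsection{Notation}\label{sec:not}

Let $1\le d<D$, and let $G(D,d)$ be the set of linear $d$-subspaces of $\reals^D$. We write $\bP_L$ for the orthogonal projector onto $L$, and $\bQ_L=\bI-\bP_L$, so that $\dist(\bx,L)=\|\bQ_L\bx\|$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. If $\theta_1,\dots,\theta_d$ are the principal angles between $L$ and $L'$, we set
\begin{align*}
\sigma(L,L')&=\max_j\sin\theta_j=\|\bQ_L\bP_{L'}\|=\|\bP_L-\bP_{L'}\|,\\
\rho(L,L')&=\Big(\frac1d\sum_j\sin^2\theta_j\Big)^{1/2}=\frac{\|\bQ_L\bP_{L'}\|_F}{\sqrt d}=\frac{\|\bP_L-\bP_{L'}\|_F}{\sqrt{2d}}.
\end{align*}
Both are metrics, and $\rho\le\sigma\le\sqrt d\,\rho$. A \emph{top subspace} of a symmetric matrix $\bR$ is a maximizer of $\tr(\bR\bP_L)$ over $G(D,d)$, that is, a span of $d$ leading eigenvectors.

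\subsection{The Underlying Minimization Problem}\label{sec:energy}

Fix $0<p\le1$ and $0<\varepsilon\le1$. The regularization parameter $\delta$ of~\cite{LM} is related to ours by $\varepsilon^{2-p}=p\delta$. Define the loss and the weight
\[
\ell(t)=\begin{cases}t^p,&t\ge\varepsilon,\\ \frac p2\varepsilon^{p-2}t^2+(1-\frac p2)\varepsilon^p,&t<\varepsilon,\end{cases}
\qquad w(t)=\max(t,\varepsilon)^{p-2}.
\]
Then $t^p\le\ell(t)\le t^p+\varepsilon^p$, and $u\mapsto\ell(\sqrt u)$ is concave with derivative $\frac p2w(\sqrt u)$. For a finite measure $\nu$ on $\sphere^{D-1}$, put
\[
F(L;\nu)=\int\ell(\dist(\bx,L))\,d\nu,\qquad
\bS(L;\nu)=\int w(\dist(\bx,L))\,\bx\bx^T d\nu .
\]
FMS aims to minimize $F(\cdot\,;\mu_N)$, where $\mu_N$ is the empirical measure of the $N$ data points.

\subsection{Fixed and Decreasing Regularization}\label{sec:iter}

An \emph{FMS$_p$ sequence} for $\nu$ starts from PCA: $L_0$ is a top subspace of $\int\bx\bx^Td\nu$. For $k\ge0$, $L_{k+1}$ is a top subspace of $\bS(L_k;\nu)$. Ties may be broken arbitrarily. As in the theory of~\cite{LM}, top subspaces are computed exactly.

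In FMS$_p$ \emph{with schedule} $(\varepsilon_k)$, the step from $L_k$ to $L_{k+1}$ uses $\varepsilon=\varepsilon_k$. When $\varepsilon=1$, all weights equal $1$. Thus PCA is itself an FMS$_p$ step with $\varepsilon=1$, taken from any subspace.

\section{Theoretical Justification}\label{sec:theory}

We describe the model in \S\ref{sec:model}. Fixed regularization is treated in \S\ref{sec:fixed} and \S\ref{sec:fail}, and decreasing regularization in \S\ref{sec:decr}.

\subsection{Preliminaries}\label{sec:model}

Let $\mu_L$ be the uniform probability measure on $L\cap\sphere^{D-1}$, and let $\mu_0$ be the one on $\sphere^{D-1}$. The data are $N$ independent samples from
\begin{equation}\label{eq:model}
\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_{L_i^*},\qquad
\beta=\sum_{i=2}^K\alpha_i,\qquad \kappa=\frac{\beta}{\alpha_1}<1,
\end{equation}
where $\alpha_0\ge0$, the other weights are positive, and the weights sum to $1$. We abbreviate $\sigma(L)=\sigma(L,L_1^*)$, $\rho(L)=\rho(L,L_1^*)$ and $\bP_*=\bP_{L_1^*}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-C'e^{-c'N}$, where $C',c'>0$ may depend on everything except $N$.

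\subsection{Global Convergence Theorem for Fixed Regularization}\label{sec:fixed}

\begin{theorem}[Recovery of the Most Significant Subspace]\label{thm:fixed}
There is an absolute constant $C$ with the following property. Let the data be sampled from~\eqref{eq:model}, let $0<\varepsilon\le1$, and assume one of the following:
\begin{enumerate}
\item[(a)] $K\le2$ and $0<p\le1$;
\item[(b)] $d=1$ and $p=1$;
\item[(c)] $p=1$ and $\alpha_1\ge C\,d^{1/4}\min\big(d^{1/4},\sqrt{\log(e/\varepsilon)}\big)\,\beta$.
\end{enumerate}
Then there is $k_0$, independent of $N$, such that w.o.p.\ the FMS$_p$ iterates satisfy
\[
\rho(L_k)\le2\left(\frac{7}{(1-\kappa)^2}\right)^{1/p}\varepsilon\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}

The proof appears in \S\ref{sec:pf1}. As in \cite[Theorem 4]{LM}, the radius is proportional to $\varepsilon$, although our constant is larger. The condition $\alpha_1>\beta$ cannot be weakened: if $K=2$ and $\alpha_2>\alpha_1$, then (a) shows that FMS$_p$ finds $L_2^*$.

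\subsection{Can the Iterates End Far from $L_1^*$?}\label{sec:fail}

The next theorem shows that the factor $d^{1/4}$ in (c) is needed, and so is the restriction to $p=1$ in (b) and (c).

\begin{theorem}[Failure of Fixed Regularization]\label{thm:fail}\leavevmode
\begin{enumerate}
\item[(a)] Let $p=1$. There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$, $D\ge2d$ and $0<\varepsilon\le d^{-3}$, some mixture~\eqref{eq:model} with $K\le C\log d$ and $\alpha_1\ge c\,d^{1/4}\beta$ has the following property: w.o.p., $\sigma(L_k)\ge0.99$ for all large $k$. For each such $d$ and $D$, there is also a single such mixture that has this property for every sufficiently small $\varepsilon$.
\item[(b)] Let $0<p<1$ and $K=3$. For any $d<D$ and any weights in~\eqref{eq:model}, there are subspaces $L_1^*,L_2^*,L_3^*$ and $\eta>0$ such that, for every sufficiently small $\varepsilon$, w.o.p.\ $\sigma(L_k)\ge\eta$ for all large $k$.
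\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:pf2}. For example, when $p=1$ and $\varepsilon=d^{-3}$, the ratio that guarantees recovery lies between $c\,d^{1/4}$ and $C\,d^{1/4}\sqrt{\log d}$. We have not optimized the constants, and our $d_0$ is very large.

\subsection{Global Linear Convergence for Decreasing Regularization}\label{sec:decr}

In both counterexamples, a light subspace close to an early iterate receives very large weights. Keeping $\varepsilon$ large until the iterates are accurate removes this obstruction.

\begin{theorem}[Exact Recovery at a Dimension-Free Ratio]\label{thm:decr}
There are absolute constants $C,c>0$ with the following property. Let $0<p\le1$, and let the data be sampled from~\eqref{eq:model} with
\[
\alpha_1\ge10\beta,\qquad N\ge C\,Dd^3/\alpha_1^2 .
\]
Then, with probability at least $1-\exp(-c\,\alpha_1^2N/d^2)$, for every schedule with $\varepsilon_0=1$ and $(1-\alpha_1/10)\varepsilon_k\le\varepsilon_{k+1}\le\varepsilon_k$,
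\[
\rho(L_k)\le\varepsilon_k/4\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The proof is in \S\ref{sec:pf3}. Choosing a schedule requires only a lower bound on $\alpha_1$. The schedule $\varepsilon_k=(1-\alpha_1/10)^k$ gives $L_k\to L_1^*$ and reaches accuracy $\eta$ in $O(\alpha_1^{-1}\log(1/\eta))$ steps. Neither the sample size nor the probability depends on $K$, $p$, $\eta$ or the positions of the subspaces. By comparison, the global bound on the number of steps in \cite[Theorem 5]{LM} is of order at least $1/\delta$, even for $K=1$.

\section{Proof of Theorems}\label{sec:proofs}

We call an FMS$_p$ sequence for $\mu$ a \emph{population sequence}, and we write $F(L)=F(L;\mu)$ and $\bS(L)=\bS(L;\mu)$. A \emph{fixed point} is a subspace $L$ that is a top subspace of $\bS(L)$.

\subsection{Preliminary Lemmas}

\subsubsection{From Population Sequences to Samples}

The first lemma rests on the majorization argument of~\cite{LM}.

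\begin{lemma}\label{lem:mm}
If $L'$ is a top subspace of $\bS(L;\nu)$, then $F(\cdot\,;\nu)\le F(L;\nu)$ along a continuous path from $L$ to $L'$. Every accumulation point of a population sequence is a fixed point.
\end{lemma}

\begin{proof}
Put $\bS=\bS(L;\nu)$. By concavity of $\ell(\sqrt u)$, every $L''$ satisfies
\begin{equation}\label{eq:mm}
F(L'';\nu)\le F(L;\nu)-\tfrac p2\tr\big(\bS(\bP_{L''}-\bP_L)\big).
\end{equation}
Join $L'$ to $L$ by the geodesic $L(t)=\Sp\{\cos(t\theta_j)\bv_j+\sin(t\theta_j)\bu_j\}$, $0\le t\le1$, where $\bv_j\in L'$ and $\bu_j\perp L'$. Since $L'$ is a top subspace, $\bu_j^T\bS\bv_j=0$ and $\bu_j^T\bS\bu_j\le\bv_j^T\bS\bv_j$. So $\tr(\bS\bP_{L(t)})$ is non-increasing in $t$, and~\eqref{eq:mm} gives the first claim.

Along a population sequence, $F$ is non-increasing and bounded below. By~\eqref{eq:mm}, the non-negative continuous function $L\mapsto\max_{L''}\tr(\bS(L)(\bP_{L''}-\bP_L))$ tends to zero along the sequence. It therefore vanishes at accumulation points. \qed
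\end{proof}

\begin{lemma}\label{lem:transfer}
Let $U\subseteq G(D,d)$ be open, and let $F_\partial=\inf_{\partial U}F$. Suppose that every population sequence has a term in $V=\{L\in U:F(L)<F_\partial\}$. Then there is $k_0$, independent of $N$, such that w.o.p.\ every FMS$_p$ sequence for $\mu_N$ lies in $U$ for all $k\ge k_0$.
\end{lemma}

\begin{proof}
If $\partial U$ is empty, then $U=G(D,d)$ and there is nothing to prove. Otherwise let $V_n=\{L\in U:F(L)<F_\partial-1/n\}$. Call a sequence $n$-approximate if $L_0$ is a top subspace of a matrix within $1/n$ of $\int\bx\bx^Td\mu$, and each $L_{k+1}$ is a top subspace of a matrix within $1/n$ of $\bS(L_k)$.

We claim that, for some $n$, every $n$-approximate sequence visits $V_n$ by time $n$. If not, choose a counterexample for each $n$, and pass to a subsequence along which every term converges. The limit is a population sequence, because $\bS$ is continuous and limits of maximizers are maximizers. One of its terms lies in some $V_m$. Since $V_m$ is open and $V_m\subseteq V_n$ for $n\ge m$, this contradicts the choice of the counterexamples.

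Fix such an $n$. The integrands defining $F$ and $\bS$ are bounded, and Lipschitz in $L$ uniformly in $\bx$. By Hoeffding's inequality on a finite net, w.o.p.\ the empirical versions of $F$, $\bS$ and $\int\bx\bx^Td\mu$ are uniformly within $1/(2n)$ of their population values. On this event the sample sequence is $n$-approximate. So, for some $k\le n$, we have $L_k\in U$ and $F(L_k;\mu_N)<\inf_{\partial U}F(\cdot\,;\mu_N)$. By Lemma~\ref{lem:mm}, all later iterates are joined to $L_k$ by paths that avoid $\partial U$. \qed
\end{proof}

\subsubsection{The Weighted Covariance and the Energy}

Let $\bz$ be uniform on $\sphere^{d-1}$. For $s\in[0,1]^d$, define
\[
y_s=\Big(\sum_ls_l^2z_l^2\Big)^{1/2},\qquad m_j(s)=\E\big[z_j^2\,w(y_s)\big].
\]
If $s$ lists the sines of the principal angles between $L$ and $L'$, then $\dist(\bx,L)$ has the law of $y_s$ when $\bx\sim\mu_{L'}$. In this subsection, $\sigma=\max_js_j$ and $\rho=\|s\|/\sqrt d$. The identity $\E z_j^2z_l^2=(1+2\delta_{jl})/(d(d+2))$ gives
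\begin{equation}\label{eq:moments}
\E y_s^2=\rho^2,\qquad \E[z_j^2y_s^2]\le3\rho^2/d,\qquad \mathrm{Var}(y_s^2)\le2\sigma^2\rho^2/d .
\end{equation}

\begin{lemma}\label{lem:matrix}
Let $\by_1,\dots,\by_d$ be the principal vectors of $L'$ with respect to $L$, and let $s$ list the sines of the principal angles. Then
\begin{gather}
\bS(L;\mu_{L'})=\sum_jm_j(s)\,\by_j\by_j^T,\qquad
\|\bQ_L\bS(L;\mu_{L'})\|_F\le\frac{\varepsilon^{p-1}}{\sqrt d},\label{eq:comp}\\
\alpha_0\bS(L;\mu_0)=b\bI+\gamma\bP_L,\qquad 0\le\gamma\le\alpha_0\varepsilon^{p-2}/D,\label{eq:unif}
\end{gather}
where $b$ and $\gamma$ do not depend on $L$.
\end{lemma}

\begin{proof}
Write $\bx=\sum_jz_j\by_j$. The off-diagonal terms vanish by sign symmetry, which gives the first formula. Since $t\,w(t)\le\varepsilon^{p-1}$, the inner product of $\bQ_L\bS(L;\mu_{L'})$ with any matrix $\bZ$ is at most $\varepsilon^{p-1}\E\|\bZ\bx\|\le\varepsilon^{p-1}\|\bZ\|_F/\sqrt d$.

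By rotational symmetry, $\bS(L;\mu_0)$ acts as the scalar $\E[w\|\bP_L\bx\|^2]/d$ on $L$ and as $\E[w\|\bQ_L\bx\|^2]/(D-d)$ on $L^\perp$, where $w=w(\|\bQ_L\bx\|)$. Since $w$ is non-increasing, Chebyshev's association inequality shows that the first scalar is at least $\E w/D$ and the second is at most $\E w/D$. The first is also at most $\varepsilon^{p-2}/D$. \qed
\end{proof}

\begin{lemma}\label{lem:weights}\leavevmode
\begin{enumerate}
\item[(i)] Each $m_j$ is non-increasing in every coordinate. If $s_j\le s_l$, then $m_j(s)\ge m_l(s)$ and $s_j^2m_j(s)\le s_l^2m_l(s)$.
\item[(ii)] If $p=1$, then $s_jm_j(s)\le d^{-1/2}$ and $\frac12\le d\max(\rho,\varepsilon)\,m_j(s)\le3\log(e/\varepsilon)$.
\item[(iii)] If $p=1$ and $0<\sigma^2\le d\rho^2/5$, then $|d\max(\rho,\varepsilon)\,m_j(s)-1|\le C_1\sigma/(\sqrt d\rho)$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
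(i) The first claim holds because $w$ is non-increasing. The symmetric function $\E\,\ell(y_s)$ is concave in the variables $s_j^2$, with partial derivatives $\frac p2m_j$. It is convex in the variables $\log s_j$, with partial derivatives $p\,s_j^2m_j$. Indeed, $\log y_s$ is convex in these variables, and $\ell(e^u)$ is increasing and convex because $t^2w(t)$ is increasing. The partial derivatives of a symmetric convex function are ordered like its arguments, and the order is reversed for a concave one. Zero coordinates are handled by continuity.

(ii) The first bound follows from $s_j|z_j|\le y_s$ and $\E|z_j|\le d^{-1/2}$. Next,
\[
(t^2+\varepsilon^2)^{-1/2}\le w(t)\le\sqrt2\,(t^2+\varepsilon^2)^{-1/2},
\]
and the outer functions are convex in $t^2$. Jensen's inequality for the probability density $d\,z_j^2$, together with~\eqref{eq:moments}, gives $d\,m_j\ge(3\rho^2+\varepsilon^2)^{-1/2}$. This proves the lower bound.

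The upper bound is clear if $\rho\le\varepsilon$, so let $\rho>\varepsilon$. The number $y_s^2$ is a convex combination of the numbers $d\rho^2z_l^2$, with coefficients $\pi_l=s_l^2/(d\rho^2)$. Hence $m_j\le\sqrt2\max_l\E[z_j^2w(\sqrt d\rho|z_l|)]$. For $l=j$ the expectation is at most $1/(d\rho)$. For $l\ne j$ we have $\E[z_j^2\mid z_l]\le2/d$ and $\Pr(\sqrt d|z_l|\le u)\le u$, so the expectation is at most
\[
\frac2d\int_\varepsilon^\infty\min(1,u/\rho)\,\frac{du}{u^2}=\frac{2(1+\log(\rho/\varepsilon))}{d\rho}.
\]

(iii) We have $|w(y_s)/w(\rho)-1|\le|y_s-\rho|/y_s$. By H\"older's inequality, the quantity to be bounded is at most
\[
\|d\,z_j^2\|_{L^4}\;\|y_s-\rho\|_{L^2}\;\|1/y_s\|_{L^4}.
\]
The first factor is at most $105^{1/4}$. The second is at most $\mathrm{Var}(y_s^2)^{1/2}/\rho\le\sqrt{2/d}\,\sigma$. Since all $\pi_l\le1/5$, the vector $\pi$ is a convex combination of uniform distributions on five indices. By convexity,
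\[
\E y_s^{-4}\le\frac{25}{d^2\rho^4}\,\E(z_1^2+\dots+z_5^2)^{-2}=\frac{25(d-2)(d-4)}{3d^2\rho^4}\le\frac9{\rho^4}.
\]
Multiplying the three bounds proves the claim. \qed
\end{proof}

Put $\psi(L,L')=\int\dist^p(\bx,L)\,d\mu_{L'}=\E y_s^p$, which is symmetric in $L$ and $L'$, and let $\psi(L)=\psi(L,L_1^*)$. The triangle inequality below underlies the recovery theorem of~\cite{LZ}; we include a proof.

\begin{lemma}\label{lem:psi}
The function $\psi$ satisfies the triangle inequality, and $(\rho/2)^p\le\psi\le\rho^p$. Moreover, $\psi\ge\sigma^p\,\E|z_1|^p$, with equality if at most one principal angle is non-zero.
\end{lemma}

\begin{proof}
For $\bx\sim\mu_{L'}$ we have $\|\bQ_{L''}\bx\|^p\le\|\bQ_L\bx\|^p+\|\bQ_{L''}\bP_L\bx\|^p$. The last term has mean $\E y_s^p$, where $s$ lists the $d$ largest singular values of $\bQ_{L''}\bP_L\bP_{L'}$. These are dominated by those of $\bQ_{L''}\bP_L$, so this mean is at most $\psi(L'',L)$. This proves the triangle inequality.

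Concavity of $u^{p/2}$ gives $\rho^p\,\E|\sqrt d\,z_1|^p\le\psi\le\rho^p$. For a standard Gaussian vector $\bm g\in\reals^d$,
\[
\E\log|\sqrt d\,z_1|=\E\log|g_1|-\tfrac12\E\log(\|\bm g\|^2/d)\ge\E\log|g_1|=-0.635\ldots>-\log2 .
\]
Thus $\E|\sqrt d\,z_1|^p\ge2^{-p}$ by Jensen's inequality. The last claim follows from $y_s\ge s_j|z_j|$. \qed
\end{proof}

Finally, define $F^0(L)=\alpha_0F(L;\mu_0)+\sum_{i\ge1}\alpha_i\psi(L,L_i^*)$. Its first term does not depend on $L$, and
\begin{equation}\label{eq:F0}
F^0\le F\le F^0+(\alpha_1+\beta)\varepsilon^p .
\end{equation}
The triangle inequality for $\psi$ therefore gives
\begin{equation}\label{eq:sandwich}
(1-\kappa)\,\psi(L)\le\frac{F(L)-F^0(L_1^*)}{\alpha_1}\le2\psi(L)+2\varepsilon^p .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:pf1}

It suffices to show that every population sequence has a term with
\begin{equation}\label{eq:goal}
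\psi(L_k)\le2\varepsilon^p/(1-\kappa).
\end{equation}
Indeed, let $U=\{L:\psi(L)<7\varepsilon^p/(1-\kappa)^2\}$. The middle expression in~\eqref{eq:sandwich} is at most $6\varepsilon^p/(1-\kappa)$ at such a term, and at least $7\varepsilon^p/(1-\kappa)$ on $\partial U$. Lemmas~\ref{lem:transfer} and~\ref{lem:psi} then give the theorem. If $K=1$, every population sequence starts at $L_1^*$. We thus assume that $K\ge2$.

\subsubsection{Two Subspaces}

Let $\phi_j\in[0,\pi/2]$ be the principal angles between $L_1^*$ and $L_2^*$. There are orthonormal vectors $\be_j$, $\bff_j$ (with $\bff_j$ omitted if $\phi_j=0$) such that, on writing
\[
\bv_j(t)=\cos t\,\be_j+\sin t\,\bff_j,\qquad L(t)=\Sp\{\bv_j(t_j)\}_{j=1}^d,
\]
we have $L_1^*=L(0)$ and $L_2^*=L(\phi)$. Let $\mathcal B=\{L(t):0\le t_j\le\phi_j/2\text{ for all }j\}$.

\begin{proposition}\label{prop:box}
For every $0<\varepsilon\le1$ and $L\in\mathcal B$, the top subspace of $\bS(L)$ is unique and lies in $\mathcal B$.
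\end{proposition}

\begin{proof}
Let $L=L(t)$, $s_j=\sin t_j$ and $s_j'=\sin(\phi_j-t_j)$. Then $s_j\le s_j'$ and $s_j^2\le1/2$. By Lemma~\ref{lem:matrix}, $\bS(L)-b\bI$ is the direct sum of a zero matrix and the blocks
\[
\bR_j=A_j\,\be_j\be_j^T+B_j\,\bv_j(\phi_j)\bv_j(\phi_j)^T+\gamma\,\bv_j(t_j)\bv_j(t_j)^T,
\]
where $A_j=\alpha_1m_j(s)>B_j=\alpha_2m_j(s')$. Each block has size one or two.

We first show that each block contains exactly one of the $d$ leading eigenvalues. Let $m_*=\min_lm_l(s)$. Testing with $\be_j$ shows that the largest eigenvalue of $\bR_j$ is at least $\alpha_1m_*+\gamma/2$. To bound the second, let $\tilde s$ be $s$ with its $j$th coordinate replaced by $s_j'$. By Lemma~\ref{lem:weights}(i), $m_j(s')\le m_j(\tilde s)$ and $\min_lm_l(\tilde s)\le m_*$. There are two cases.
\begin{itemize}
\item If $s_j'^2\ge1/2$, then $\tilde s_j$ is a largest coordinate of $\tilde s$, so $m_j(\tilde s)\le m_*$. Testing with $\bff_j$ bounds the second eigenvalue by $\alpha_2m_*+\gamma/2$.
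\item If $s_j'^2<1/2$, compare the $j$th coordinates of $s$ and of $\tilde s$ with their largest coordinates, using Lemma~\ref{lem:weights}(i). This gives $s_j^2m_j(s)\le m_*/2$ and $s_j'^2m_j(\tilde s)\le m_*/2$. Testing with $\bv_j(t_j+\pi/2)$ bounds the second eigenvalue by $A_js_j^2+B_js_j'^2\le(\alpha_1+\alpha_2)m_*/2$.
\end{itemize}
Both bounds are smaller than $\alpha_1m_*+\gamma/2$, as required.

The leading eigenvector of $\bR_j$ is $\bv_j(t_j')$, where $2t_j'$ is the argument of the complex number
\[
A_j+B_je^{2\mathrm i\phi_j}+\gamma e^{2\mathrm it_j}=(A_j-B_j)+2B_j\cos\phi_j\,e^{\mathrm i\phi_j}+\gamma e^{2\mathrm it_j}.
\]
All three terms on the right lie in the convex sector of arguments $[0,\phi_j]$. Hence $0\le t_j'\le\phi_j/2$. \qed
\end{proof}

The case $\varepsilon=1$ shows that $L_0\in\mathcal B$, so the whole population sequence lies in $\mathcal B$. By Lemma~\ref{lem:mm}, it accumulates at a fixed point $L(t)\in\mathcal B$. There $\bv_j(t_j)$ is an eigenvector of $\bR_j$, so $A_js_j\cos t_j=B_js_j'\cos(\phi_j-t_j)$. Hence $A_js_j\le B_js_j'$. Multiply by $s_j$, sum over $j$, and use the Cauchy--Schwarz inequality:
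\[
\alpha_1\E[y_s^2w(y_s)]\le\alpha_2\E[y_sy_{s'}w(y_{s'})]\le\alpha_2\E y_s^p .
\]
The last step uses $y_s\le y_{s'}$ and $p\le1$. Since $y^2w(y)\ge y^p-\varepsilon^p$, we get $\psi(L(t))\le\varepsilon^p/(1-\kappa)$. Continuity of $\psi$ gives~\eqref{eq:goal} in case (a).

\subsubsection{Any Number of Lines}

Let $d=p=1$. Let $\be$ and $\bx_i$ be unit vectors spanning $L_1^*$ and $L_i^*$, $i\ge2$. Angles between lines are taken in $[0,\pi/2]$. We use two observations.

First, let $0<t\le\pi/4$. Suppose that a symmetric matrix $\bR$ has a leading eigenvector $\bv'=\cos\theta'\,\be+\sin\theta'\,\bff$, where $\bff\perp\be$ is a unit vector and $t\le\theta'\le\pi/2$. Set
\[
\bq=\cos t\,\be+\sin t\,\bff,\qquad \bn=-\sin t\,\be+\cos t\,\bff .
\]
The compression of $\bR$ to $\Sp(\be,\bff)$ is a multiple of the identity plus a non-negative multiple of $\bv'\bv'^T$. Therefore
\begin{equation}\label{eq:test}
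\bq^T\bR\bn\ge0 .
\end{equation}

Second, let the unit vector $\bv$ make angle $t$ with $\be$. Then $(\bq\cdot\bv)(\bn\cdot\bv)\le0$. If $\theta_i$ is the angle between $\Sp(\bv)$ and $L_i^*$, and $\bar\theta_i=\min(\theta_i,\pi/4)$, then
\begin{equation}\label{eq:pull}
(\bq\cdot\bx_i)(\bn\cdot\bx_i)\le\sin\bar\theta_i\cos\bar\theta_i .
\end{equation}
Indeed, the squares of the two factors sum to at most $1$, which settles the case $\theta_i\ge\pi/4$. If $\theta_i<\pi/4$ and the product is positive, then one factor vanishes somewhere on the arc of length $\theta_i$ from $\bv$ to $\pm\bx_i$. At $\bx_i$, that factor has absolute value at most $\sin\theta_i$, and~\eqref{eq:pull} follows.

Apply~\eqref{eq:test} to $\bR=\int\bx\bx^Td\mu$. The angle $t_0$ between $L_0$ and $L_1^*$ is less than $\pi/4$, since otherwise $t=\pi/4$ gives $0\le(\beta-\alpha_1)/2$. For any line $L=\Sp(\bv)$ at angle $t\in(0,t_0]$ from $L_1^*$, \eqref{eq:test} and~\eqref{eq:pull} give
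\[
\alpha_1\sin t\cos t\le\sum_{i\ge2}\alpha_i\sin\bar\theta_i\cos\bar\theta_i .
\]
The function $c\sqrt{1-c^2}$ is concave and strictly decreasing on $[1/\sqrt2,1]$. By Jensen's inequality and $\alpha_1>\beta$,
\begin{equation}\label{eq:cos}
\sum_{i\ge2}\alpha_i\cos\bar\theta_i\le\beta\cos t .
\end{equation}

Assume also that $\sin t\ge\varepsilon$, and suppose that a top subspace of $\bS(L)$ makes an angle of at least $t$ with $L_1^*$. Apply the two observations to $\bR=\bS(L)$, with the corresponding new $\bq$ and $\bn$. By~\eqref{eq:unif}, the uniform outliers contribute $\gamma(\bq\cdot\bv)(\bn\cdot\bv)\le0$. Thus
\[
0\le\bq^T\bS(L)\bn\le-\alpha_1\cos t+\sum_{i\ge2}\alpha_i\cos\bar\theta_i ,
\]
which contradicts~\eqref{eq:cos}. So every step from such a line strictly decreases its angle with $L_1^*$.

If $\psi(L_k)\ge\varepsilon$ for all $k$, the angles would therefore remain in $[\arcsin\varepsilon,t_0]$. No line at such an angle is a fixed point, which contradicts Lemma~\ref{lem:mm}. This proves~\eqref{eq:goal} in case (b).

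\subsubsection{The General Case}

Let $p=1$ and $\Lambda=6\log(e/\varepsilon)$. The energy controls $\rho(L_k)$, but it does not prevent a single principal angle from becoming large. The next proposition does.

\begin{proposition}\label{prop:inv}
There is an absolute constant $c_1\in(0,1/100]$ with the following property. Let $t=c_1/\sqrt\Lambda$ and $r=\sqrt d\,\rho(L)$. Suppose that
\[
\sigma(L)\le t,\qquad \rho(L)\ge\varepsilon,\qquad r\ge\frac1{20},\qquad \kappa r\le\frac{t}{2\sqrt\Lambda}.
\]
Then every top subspace $L'$ of $\bS(L)$ has $\sigma(L')\le t$.
\end{proposition}

\begin{proof}
Write $\bP=\bP_L$, $\bQ=\bQ_L$ and $\lambda=\alpha_1/(d\rho(L))$. By Lemma~\ref{lem:weights}(iii),
\[
\bA:=\alpha_1\bS(L;\mu_{L_1^*})=\lambda(\bP_*+\bE),\qquad \bE=\bP_*\bE\bP_*,\qquad \|\bE\|\le20C_1t .
\]
For $i\ge2$, consider the formula~\eqref{eq:comp} for $\bS(L;\mu_{L_i^*})$, and replace each principal vector of $L_i^*$ by the corresponding principal vector of $L$. These pairs of vectors lie in mutually orthogonal planes, so the change has norm $\max_js_jm_j\le d^{-1/2}$. By Lemma~\ref{lem:weights}(ii), the new matrix has condition number at most $\Lambda$ on $L$. Summing over $i$ and including $\gamma\bP$, we obtain
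\[
\bR:=\bS(L)-b\bI=\bA+\bB+\bD,\qquad \|\bD\|\le\frac\beta{\sqrt d}=\kappa r\lambda\le\frac{\lambda t}{2\sqrt\Lambda},
\]
where $\bB=\bP\bB\bP$ is positive definite on $L$, with condition number at most $\Lambda$.

If $c_1$ is small, then $\|\bE\|\le1/4$, and the eigenvalues of $\bR$ on its invariant subspace $L'$ are at least $\lambda/2$. Also $\|\bQ\bR\|\le t\|\bA\|+\|\bD\|\le2\lambda t$. Hence $\sigma(L,L')\le4t$ and $\sigma(L')\le5t$.

Suppose that $\sigma(L')=\sin\theta'>t$, and note that $\theta'<\pi/4$. The principal vectors for $\theta'$ give unit vectors $\be\in L_1^*$ and $\bff\perp L_1^*$ such that
\[
\bv=\cos\theta'\,\be+\sin\theta'\,\bff\in L',\qquad \bu=-\sin\theta'\,\be+\cos\theta'\,\bff\perp L' .
\]
The vectors $\bv\pm\bu$ make angles $\pi/4\pm\theta'$ with $L_1^*$. Since $\sigma(L)\le\sin\theta'$, the vector $\bv+\bu$ makes an angle of at least $\pi/4$ with $L$, and $\bv-\bu$ makes an angle of at most $\pi/4$. Therefore
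\[
4\,\bu^T\bP\bv=\|\bP(\bv+\bu)\|^2-\|\bP(\bv-\bu)\|^2\le0 .
\]

The projector $\bP$ maps $L'$ bijectively onto $L$. So there is a unit vector $\bq\in L'$ for which $\bB\bq$ is a positive multiple of $\bP\bv$. In particular, $\bu^T\bB\bq\le0$. The bound on the condition number gives $\bx^T\bB\bx\ge\Lambda^{-1/2}\|\bx\|\|\bB\bx\|$ for $\bx\in L$. Using this with $\bx=\bP\bq$,
\[
\bv\cdot\bq=\bP\bv\cdot\bP\bq+\bQ\bv\cdot\bQ\bq\ge\Lambda^{-1/2}(1-16t^2)-16t^2 .
\]
Since $\bq\perp\bu$, we have $\be\cdot\bq=\cos\theta'\,(\bv\cdot\bq)$. As $t=c_1\Lambda^{-1/2}$, a small enough $c_1$ gives
\[
\bu^T\bA\bq=-\lambda\sin\theta'\,\big(\be\cdot\bq+\be^T\bE\bq\big)\le-\frac{\lambda\sin\theta'}{2\sqrt\Lambda}<-\|\bD\| .
\]
Thus $\bu^T\bR\bq<0$. This is impossible, because $\bR\bq\in L'$ and $\bu\perp L'$. \qed
\end{proof}

We now prove (c) with $C=120/c_1$. In particular, $\kappa\le1/5$. Suppose that a population sequence has $\rho(L_k)\ge\varepsilon$ for all $k$; otherwise~\eqref{eq:goal} holds. Put $r_k=\sqrt d\,\rho(L_k)$. Monotonicity of $F$, \eqref{eq:sandwich} and Lemma~\ref{lem:psi} give $(1-\kappa)\rho(L_k)/2\le4\rho(L_j)$ for $k\ge j$. Hence
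\begin{equation}\label{eq:ten}
r_k\le10\,r_j\qquad(k\ge j).
\end{equation}
The subspace $L_0$ is a top subspace of $\bR=\sum_{i\ge1}\alpha_i\bP_{L_i^*}$. The eigenvalues of $\bR$ on $L_0$ are at least $\alpha_1$, and $\|(\bI-\bP_*)\bR\|\le\beta$. Thus $\sigma(L_0)\le\kappa$ and $r_0\le\kappa\sqrt d$.

We claim that $\sigma(L_k)\le1/2$ for all large $k$. If some $r_j\le1/20$, this follows from~\eqref{eq:ten}. Otherwise $\kappa\sqrt d>1/20$, so the minimum in (c) must be its second term. That is, $\kappa^2\sqrt d\le6/(C^2\Lambda)$. Then $\sigma(L_0)\le t$, and $\kappa r_k\le10\kappa^2\sqrt d\le c_1/(2\Lambda)$ for all $k$. Proposition~\ref{prop:inv} applies inductively and gives $\sigma(L_k)\le t$ for all $k$. This proves the claim.

By Lemma~\ref{lem:mm}, there is a fixed point $L$ with $\sigma(L)\le1/2$ and $\rho(L)\ge\varepsilon$. It satisfies $\bQ_L\bS(L)\bP_L=0$. Let $s$ list the sines of its principal angles with $L_1^*$. Lemmas~\ref{lem:matrix} and~\ref{lem:weights}(ii) yield
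\[
\frac\beta{\sqrt d}\ge\alpha_1\|\bQ_L\bS(L;\mu_{L_1^*})\bP_L\|_F
=\alpha_1\Big(\sum_jm_j^2s_j^2(1-s_j^2)\Big)^{1/2}\ge\frac{\sqrt3\,\alpha_1}{4\sqrt d}.
\]
This contradicts $\kappa\le1/5$ and completes the proof of Theorem~\ref{thm:fixed}. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}\label{sec:pf2}

\subsubsection{The Case $p=1$}

We prescribe a population sequence and then solve for weights that produce it. Its first step turns one direction of the iterate orthogonal to $L_1^*$. Light subspaces hold this direction in place while the other $d-1$ directions approach $L_1^*$, until the sequence is trapped.

Throughout, $d$ is sufficiently large. We take $\alpha_0=0$ and rescale $\mu$ so that $\alpha_1=1$, which does not affect population sequences. In the construction we also allow $\varepsilon=0$, with $w(t)=1/t$.

\emph{The subspaces.} Fix orthonormal vectors $\be_1,\dots,\be_d,\bff_1,\dots,\bff_d$. For $0\le t\le\pi/4$, let $L^+(t)$ be spanned by $\be_d$ and the vectors $\cos t\,\be_j+\sin t\,\bff_j$, $j<d$. Define $L^-(t)$ in the same way, with $\bff_d$ in place of $\be_d$.

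Consider a pair $L^\pm(t)$, $L^\pm(\tau)$ with $x=|t-\tau|>0$ and $x\ge\varepsilon$. Its vector of sines is $s=(\sin x,\dots,\sin x,\chi)$, where $\chi=0$ if the signs agree and $\chi=1$ otherwise. Thus $m_1=\dots=m_{d-1}$, and we claim that
\begin{equation}\label{eq:bulk}
\frac1{3d\max(x,\chi d^{-1/2})}\le m_j\le\frac3{dx}\quad(1\le j\le d),\qquad m_d\le9m_1 .
\end{equation}
The lower bound follows from Lemma~\ref{lem:weights}(ii). The upper bound follows from $y_s\ge0.9x\sqrt{1-z_d^2}$ and the Cauchy--Schwarz inequality, since $\E z_j^4\le3/d^2$ and $\E(1-z_d^2)^{-1}=(d-2)/(d-3)\le2$. The last inequality follows from the first two if $\chi=0$, and from Lemma~\ref{lem:weights}(i) if $\chi=1$. The case $\varepsilon=0$ is obtained by monotone convergence.

Put $\zeta=1/300$, $\Gamma=16200$ and $t_k=300\,d^{-1/4}(1-\zeta)^k$. Let $n=O(\log d)$ be the first index with $t_n\le d^{-2}$. Define
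\[
h_0=d^{-1/2},\qquad h_k=d^{-1/2}t_k\quad(1\le k<n),
\]
and let $\tau_{-1}=\pi/4$ and $\tau_k=t_k+h_k$. For $0\le k<n$ and $-1\le i<n$,
\begin{equation}\label{eq:sep}
\varepsilon\le h_k\le\zeta t_k/2,\qquad |\tau_i-t_k|\ge\zeta t_k/2\quad(i\ne k).
\end{equation}
The mixture has the following $K=n+3$ components:
\begin{center}
\begin{tabular}{l|cccc}
subspace&$L_1^*=L^+(0)$&$L^\flat=L^-(0)$&$L^+(\tau_{-1})$&$L^-(\tau_k)$, $0\le k<n$\\ \hline
weight&$1$&$\Gamma t_0$&$a_{-1}$&$a_k$
\end{tabular}
\end{center}
We will choose $a$ in $\mathcal A=\{a\ge0:\sum_ia_i\le3t_0\}$. Then $\beta\le(\Gamma+3)t_0=O(d^{-1/4})$, as the theorem requires. The prescribed sequence is
\[
L_0=L^+(t_0),\qquad L_k=L^-(t_k)\quad(1\le k\le n).
\]

\emph{The weights.} Fix $0\le k<n$. For each component, multiply its weight by its value of $m_1$ relative to $L_k$. Let $I_k$ be the sum of these products for $L_1^*$ and $L^\flat$, and let $W_{k,i}$ be the product for the component of weight $a_i$. By~\eqref{eq:bulk},
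\begin{equation}\label{eq:I}
\frac{\Gamma t_0}{3dt_k}\le I_k\le\frac6{dt_k}.
\end{equation}
We impose the following equations, which are linear in $a$:
\begin{align}
a_{-1}\cos2t_0&=(1+\Gamma t_0)\sin2t_0-\sum_{i\ge0}a_i\sin2(\tau_i-t_0),\label{eq:pca}\\
W_{k,k}\sin2(\tau_k-t_{k+1})&=I_k\sin2t_{k+1}-\sum_{i\ne k}W_{k,i}\sin2(\tau_i-t_{k+1}).\label{eq:step}
\end{align}
Insert $a\in\mathcal A$ on the right sides and solve for the weights on the left sides. This defines an affine map $a\mapsto a'$. We show that $a'\in\mathcal A$ and that its entries are positive.

For $i\ne k$, \eqref{eq:sep} gives $|\tau_i-t_{k+1}|\le3|\tau_i-t_k|$. By~\eqref{eq:bulk}, the $i$th term of the sum in~\eqref{eq:step} is at most $18a_i/d$ in absolute value. The whole sum is thus at most $54t_0/d\le I_kt_k/100$ in absolute value, and the right side of~\eqref{eq:step} lies in $[I_kt_k,3I_kt_k]$. Since $\sin2(\tau_k-t_{k+1})\in[\zeta t_k,3\zeta t_k]$, the solution satisfies
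\begin{equation}\label{eq:W}
100I_k\le W_{k,k}\le900I_k .
\end{equation}
For the pair $L_k$, $L^-(\tau_k)$, the maximum in~\eqref{eq:bulk} equals $h_k$, also when $k=0$. Hence $0<a_k'\le3dh_k\cdot900I_k\le\Gamma h_k/t_k$, and
\[
\sum_{k\ge0}a_k'\le\Gamma\Big(\frac{t_0}{300^2}+\frac n{\sqrt d}\Big)\le\frac{t_0}2 .
\]
Equation~\eqref{eq:pca} gives $a_{-1}'=2t_0+O(t_0^2)\in(0,5t_0/2)$. So the map sends $\mathcal A$ into itself. Brouwer's theorem now gives positive weights that solve~\eqref{eq:pca} and~\eqref{eq:step}.

\emph{The population sequence.} All the matrices involved are block diagonal with respect to the planes $\Sp(\be_j,\bff_j)$, and the last block is diagonal.

In $\int\bx\bx^Td\mu$, the term $\bP_*/d$ has non-zero eigenvalues $1/d$, and the remainder is positive semidefinite with norm at most $\beta/d<1/d$. By Weyl's inequalities, each plane contains exactly one of the $d$ leading eigenvectors. In the last plane it is $\be_d$. In each of the others, its angle is half the argument of the weighted sum of $e^{2\mathrm i\tau}$ over the components, where $\tau\in[0,\pi/4]$ is the angle of the component. Equation~\eqref{eq:pca} says that this angle is $t_0$. Hence PCA returns $L^+(t_0)$.

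In $\bS(L_k)$, the non-zero eigenvalues of the term from $L^-(\tau_k)$ are at least $W_{k,k}/9>11I_k$, by~\eqref{eq:bulk} and~\eqref{eq:W}. By~\eqref{eq:bulk}--\eqref{eq:I}, the remainder has norm at most
\[
9I_k+3t_0\cdot\frac{6}{d\zeta t_k}\le10I_k .
\]
Again each plane contains exactly one leading eigenvector. In the last plane it is $\bff_d$, and in the others its angle is $t_{k+1}$, by~\eqref{eq:step}. So every population sequence begins with the prescribed $L_0,\dots,L_n$.

\emph{The trap.} Let $U=\{L:\sigma(L,L^\flat)<t_0\}$, which contains $L_n$. For $L\in\overline U$ we have $\|\bP_L\be_d\|\le t_0$, so $\sigma(L)\ge1-t_0^2\ge0.99$. By Lemma~\ref{lem:psi}, every $L\in\partial U$ satisfies
\begin{align*}
F^0(L)-F^0(L^\flat)&\ge\psi(L)-\psi(L^\flat)+(\Gamma-3)t_0\,\psi(L,L^\flat)\\
&\ge(\Gamma-4)\,t_0^2\,\E|z_1|\ge1/d .
\end{align*}
The total weight is at most $2$, so~\eqref{eq:F0} gives $F(L_n)-F^0(L^\flat)\le2t_n+2\varepsilon<1/d$. For $\varepsilon>0$, Lemma~\ref{lem:transfer} proves the first assertion of (a).

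For the second assertion, fix the mixture constructed with $\varepsilon=0$. By dominated convergence, the numbers $m_j$ in~\eqref{eq:bulk} are jointly continuous in $x>0$ and $\varepsilon\ge0$. The eigenvalue inequalities above are strict. So, for small $\varepsilon>0$, the first $n+1$ population iterates have the same form, with angles that tend to $t_0,\dots,t_n$ as $\varepsilon\to0$. The same trap applies.

\subsubsection{The Case $p<1$}

Fix orthonormal vectors $\be_1,\dots,\be_d,\bff$, and let $L(t)=\Sp(\cos t\,\be_1+\sin t\,\bff,\be_2,\dots,\be_d)$. Take
\[
L_1^*=L(0),\qquad L_2^*=L(\pi/4),\qquad L_3^*=L(\tau),\qquad \tau=\tfrac12\arctan(\alpha_2/\alpha_1).
\]
Then $L_3^*$ is the unique top subspace of $\alpha_1\bP_{L_1^*}+\alpha_2\bP_{L_2^*}$. Adding $\alpha_3\bP_{L_3^*}$ and a multiple of $\bI$ does not change this, so every population sequence starts at $L_3^*$.

Let $\sigma_i=\sigma(L_3^*,L_i^*)>0$ for $i=1,2$. If $\sigma(L,L_3^*)=\eta\le\min(\sigma_1,\sigma_2)/2$, the last part of Lemma~\ref{lem:psi} gives
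\[
F^0(L)-F^0(L_3^*)\ge\E|z_1|^p\Big(\alpha_3\eta^p-\sum_{i=1}^2\alpha_i\big(\sigma_i^p-(\sigma_i-\eta)^p\big)\Big).
\]
The sum is $O(\eta)$ and $p<1$, so we can fix $\eta$ for which the right side is positive. By~\eqref{eq:F0}, Lemma~\ref{lem:transfer} applies to $U=\{L:\sigma(L,L_3^*)<\eta\}$ for all small $\varepsilon$. Every $L\in U$ has $\sigma(L)\ge\eta$. This completes the proof of Theorem~\ref{thm:fail}. \qed

\subsection{Proof of Theorem~\ref{thm:decr}}\label{sec:pf3}

We multiply $\bS$ by $\varepsilon^{2-p}$, which does not change its top subspaces. The weight becomes $\omega(t)=\min(1,\varepsilon/t)^{2-p}$, and it satisfies
\begin{equation}\label{eq:omega}
0\le\omega(t)\le1,\qquad t\,\omega(t)\le\varepsilon,\qquad 1-\omega(t)\le t^2/(4\varepsilon^2).
\end{equation}
The last bound follows from $1-1/u\le u/4$. Let $\lambda=\alpha_1/d$, and define the sampling error
\[
\bE(L,\varepsilon)=\int\omega(\dist(\bx,L))\,\bx\bx^T\,d(\mu_N-\mu).
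\]

\subsubsection{A Bound on the Sampling Error at All Scales}

\begin{lemma}\label{lem:vc}
If $N\ge CDd^3/\alpha_1^2$, then with probability at least $1-\exp(-c\,\alpha_1^2N/d^2)$, for all $L,L''\in G(D,d)$ and all $0<\varepsilon\le1$,
\[
\|\bE(L,\varepsilon)\|\le\lambda/100,\qquad \|\bQ_L\bE(L,\varepsilon)\bP_{L''}\|_F\le\lambda\varepsilon/100 .
\]
\end{lemma}

\begin{proof}
The functions $\omega(t)$ and $t\,\omega(t)/\varepsilon$ take values in $[0,1]$, and their superlevel sets are intervals. Each is therefore an average of indicators of intervals. By duality, it suffices to show that $|\int g\,d(\mu_N-\mu)|\le\lambda/100$ for all functions of the forms
\[
g(\bx)=\mathbf 1\{\|\bQ_L\bx\|\in J\}\,(\bv\cdot\bx)^2,\qquad
g(\bx)=\mathbf 1\{\|\bQ_L\bx\|\in J\}\,\frac{\bQ_L\bx\cdot\bZ\bx}{\|\bQ_L\bx\|}.
\]
Here $J$ is an interval, $\|\bv\|=1$, and $\bZ$ has rank at most $d$ with $\|\bZ\|_F\le1$. We set $0/0=0$. These functions take values in $[-1,1]$, so it suffices that $|\mu_N-\mu|\le\lambda/200$ on all sets $\{g>u\}$.

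Parametrize $L$ by an orthonormal basis and $\bZ$ by two $D\times d$ factors. After clearing the square root, each such set is defined by a Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$, with $O(Dd)$ real parameters. The VC dimension of such a family is at most a constant times the number of parameters \cite[Theorem 2.2]{GJ}. For a family of VC dimension $v$, one has $\E\sup|\mu_N-\mu|=O(\sqrt{v/N})$ \cite[Theorem 8.3.23]{Ver}. Here this is at most $\lambda/400$ if $C$ is large. By the bounded differences inequality, the supremum exceeds its mean by $\lambda/400$ with probability at most $\exp(-2N\lambda^2/400^2)$. \qed
\end{proof}

\subsubsection{Contraction in One Step}

\begin{proposition}\label{prop:step}
Assume that $\alpha_1\ge10\beta$ and that the event of Lemma~\ref{lem:vc} holds. If $\sigma(L)\le1/5$ and $\rho(L)\le\varepsilon/4$, then every top subspace $L'$ of $\bS(L;\mu_N)$ satisfies $\sigma(L')\le1/5$ and $\rho(L')\le(1-\alpha_1/10)\,\varepsilon/4$.
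\end{proposition}

\begin{proof}
By Lemma~\ref{lem:matrix}, $\varepsilon^{2-p}\bS(L;\mu_N)$ differs by a multiple of $\bI$ from
\[
\bR=\bR_0+\bD,\qquad \bR_0=\lambda\bP_*+\gamma'\bP_L,\qquad \bD=\bD_1+\bD_2+\bE(L,\varepsilon),
\]
where $0\le\gamma'\le(1-\alpha_1)/d$ and
\[
\bD_1=-\alpha_1\int(1-\omega)\,\bx\bx^Td\mu_{L_1^*},\qquad
\bD_2=\sum_{i\ge2}\alpha_i\int\omega\,\bx\bx^Td\mu_{L_i^*}.
\]
The matrix $\bD_1$ is diagonal in the principal vectors of $L_1^*$. Thus~\eqref{eq:moments} and~\eqref{eq:omega} give $-\frac3{64}\lambda\bP_*\preceq\bD_1\preceq0$. Also $0\preceq\bD_2\preceq\frac1{10}\lambda\bI$. Therefore $\|\bD\|\le0.11\lambda$.

We first analyze $\bR_0$. Testing on $L_1^*$ and on its orthogonal complement shows that its $d$th eigenvalue is at least $\lambda+0.96\gamma'$, and that the next one is at most $0.04\gamma'$. Let $L''$ be its top subspace, and put $h=\lambda/(\lambda+\gamma')\ge\alpha_1$. The matrix $\bR_0$ is block diagonal in the principal planes of $L$ and $L_1^*$, and each block contributes one vector to $L''$. In a plane with principal angle $\theta$, this vector makes an angle $\theta''\in[0,\theta]$ with $L_1^*$, where
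\[
\sin2(\theta-\theta'')=\frac{\lambda\sin2\theta}{|\lambda e^{2\mathrm i\theta}+\gamma'|}\ge h\sin2\theta .
\]
It follows that $\sin\theta-\sin\theta''\ge(\theta-\theta'')\cos\theta\ge h\sin\theta\cos^2\theta\ge0.96h\sin\theta$. Thus
\begin{equation}\label{eq:ideal}
\sigma(L'')\le\frac{1-0.96h}5,\qquad \rho(L'')\le\frac{(1-0.96h)\,\varepsilon}4,\qquad \rho(L,L'')\le\frac\varepsilon4 .
\end{equation}

We next compare $L'$ with $L''$. We have $\|\bQ_L\bD_1\|_F\le\sqrt d\,\rho(L)\|\bD_1\|$, and~\eqref{eq:comp} gives $\|\bQ_L\bD_2\|_F\le\beta\varepsilon/\sqrt d\le\lambda\varepsilon\sqrt d/10$. Together with Lemma~\ref{lem:vc},
\begin{align*}
\|\bQ_{L''}\bD\bP_{L''}\|_F&\le\|\bQ_L\bD\bP_{L''}\|_F+\|\bQ_{L''}\bP_L\|_F\|\bD\|\\
&\le\Big(\frac3{256}+\frac1{10}+\frac1{100}+\frac{0.11}4\Big)\lambda\varepsilon\sqrt d\le0.15\,\lambda\varepsilon\sqrt d .
\end{align*}
The $\sin\Theta$ theorem~\cite{DK} states the following. If the quadratic form of $\bR$ on unit vectors of $L''$ exceeds the $(d+1)$st eigenvalue of $\bR$ by at least $g>0$, then $\|\bQ_{L'}\bP_{L''}\|\le\|\bQ_{L''}\bR\bP_{L''}\|/g$, and likewise for the Frobenius norm. Here $\bQ_{L''}\bR\bP_{L''}=\bQ_{L''}\bD\bP_{L''}$. By Weyl's inequalities, we may take
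\[
g=0.75(\lambda+\gamma')\le\lambda+0.92\gamma'-2\|\bD\| .
\]
This gives $\sigma(L',L'')\le0.15h$ and $\rho(L',L'')\le0.2h\varepsilon$. Adding~\eqref{eq:ideal}, we obtain $\sigma(L')\le1/5$ and $\rho(L')\le(1-0.16h)\,\varepsilon/4$. Since $h\ge\alpha_1$, the proposition follows. \qed
\end{proof}

\subsubsection{Conclusion of Theorem~\ref{thm:decr}}

We work on the event of Lemma~\ref{lem:vc}. PCA is the step with $\varepsilon=1$ from $L=L_1^*$, so Proposition~\ref{prop:step} gives $\sigma(L_0)\le1/5$ and $\rho(L_0)\le\varepsilon_0/4$. If $\sigma(L_k)\le1/5$ and $\rho(L_k)\le\varepsilon_k/4$, the same proposition gives $\sigma(L_{k+1})\le1/5$ and
\[
\rho(L_{k+1})\le(1-\alpha_1/10)\,\varepsilon_k/4\le\varepsilon_{k+1}/4 .
\]
The theorem follows by induction. \qed

\section{Conclusions}\label{sec:concl}

With fixed regularization and PCA initialization, FMS nearly recovers the most significant subspace under the optimal condition for two subspaces, and for any number of lines when $p=1$. In general it needs a ratio $\alpha_1/\beta$ that grows like $d^{1/4}$ when $p=1$, and it can fail at every ratio when $p<1$. A geometric schedule for the regularization removes both obstructions at no additional cost per step.

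Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:fixed}(c) is needed, or the smallest $d$ for which the conjecture fails with $p=1$. We also do not know whether some schedule lowers the constant $10$ in Theorem~\ref{thm:decr} to $1$. The probability bounds in Theorems~\ref{thm:fixed} and~\ref{thm:fail} come from compactness and are not explicit. Finally, all of our results concern the noiseless model.

\end{document}
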